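# Residual Feedback for Douglas–Rachford Splitting: Optimal Rates and a Square-Root Law for Mistuned Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas–Rachford splitting is an integrator in feedback with its fixed-point residual. We ask how much of the loss from a badly chosen step size can be recovered by another controller that sees only this residual, as Halpern and Anderson acceleration do. Under an error bound with constant $\kappa$, the best known complexity is $O(\kappa\log(1/\epsilon))$. We show that if the primal or the dual variable alone obeys an error bound with constant $\nu\le\kappa$, the optimal complexity is $\Theta(\sqrt{\kappa\nu}\log(1/\epsilon))$. Under this one-sided bound alone, the optimal residual after $n\ge\nu$ evaluations is $\Theta(\nu/n^2)$. Consequently, on problems with a unique fixed point and an error bound, a step size that is wrong by a factor $t$ costs the best controller a factor $\Theta(\sqrt t)$. The upper bounds use an explicit linear controller and need neither smoothness nor strong convexity. The lower bounds hold for all deterministic controllers.

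## I. Introduction

Let $f,g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, closed and proper. To minimize $f+g$, Douglas–Rachford splitting (DRS) with step size $\alpha>0$ and relaxation parameters $\lambda_k$ iterates

$$x_{k+1}=x_k+\lambda_k\phi(x_k),\qquad \phi(x)=z(x)-y(x),\tag{1}$$

where

$$y(x)=\mathrm{prox}_{\alpha f}(x),\qquad z(x)=\mathrm{prox}_{\alpha g}(2y(x)-x).$$

Seidman, Fazlyab, Preciado and Pappas [1] treat (1) as a linear system that drives the optimality residual $\phi$ to zero, and select $\alpha$ and $\lambda_k$ from matrix inequalities. This picture suggests a design question. Suppose $\alpha$ was chosen badly and cannot be changed, for instance because a matrix has been factored for it. How much of the loss can be recovered by keeping $\phi$ and replacing the integrator? We answer this up to absolute constants.

For general convex $f$ and $g$, DRS gives $\|\phi(x_n)\|=O(1/\sqrt n)$ [1]. Halpern's iteration improves this to $O(1/n)$ [2], [3], which is optimal for nonexpansive maps [4]; see [5] for a recent counterpart for linearized ADMM. Under an error bound with constant $\kappa$, restarted averaging and restarted Halpern iterations take $O(\kappa\log(1/\epsilon))$ steps [6], [7]. A step size that is wrong by a factor $t$ can multiply $\kappa$ by about $t$.

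Anderson acceleration also uses only the residual [8]. For strongly convex quadratics with condition number $\kappa_f$, Zhang and White [9] show under a normality assumption that GMRES-accelerated ADMM takes $O(\kappa_f^{2/3}\log(1/\epsilon))$ steps for every step size, and they observe the exponent $1/2$ numerically. For nonlinear problems, momentum is obstructed by the fact that $\phi$ is generally not a gradient [10]. The accelerated DRS of [11] avoids this by taking $f$ quadratic and $\alpha$ small. The synthesis framework of [12] connects a controller to the individual oracles, which gives it more information than $\phi$.

*Our Contribution:* The state of DRS is the sum of a primal and a dual variable, neither of which the controller sees. We show that an error bound with constant $\nu$ on either one makes $-\phi$ behave like the gradient of a convex function, up to an error of order $\nu\|\phi\|^2$. This yields a linear controller with residual $O(\nu/n^2)$ and, after restarting, complexity $O(\sqrt{\kappa\nu}\log(1/\epsilon))$. We prove that no deterministic controller improves either order.

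A change of step size worsens the bound on only one of the two variables, which leads to a square-root law. If the error bound constant is $\kappa_0$ at some step size and $\alpha$ differs from that step size by a factor $t$, then the optimal complexity is $\Theta(\kappa_0\sqrt t\log(1/\epsilon))$. Residual feedback can therefore remove half of the exponent of $t$, and no form of it, Anderson acceleration included, can replace retuning.

The controller is assembled from known parts: Halpern's iteration [2], [3], accelerated proximal point steps [13], [14], their counterparts for making gradients small [15], [16], and the concatenation of the two [17]. The lower bound uses the classical tools of [18], [19]. To our knowledge, the inequality that makes these parts applicable to $\phi$ and the resulting optimal rates are new.

## II. Preliminaries

Write $u=-\phi$ and $p(x)=x-y(x)$. The definition of the proximal operator gives

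$$x=y+p,\qquad z=y-u,\qquad p\in\alpha\partial f(y),\qquad u-p\in\alpha\partial g(z).\tag{2}$$

The map $R=I-2u$ is a composition of two reflected proximal operators, so it is nonexpansive. We assume that $X_\star=\{x:\phi(x)=0\}$ is nonempty, and set

$$r=\mathrm{dist}(x_0,X_\star),\qquad \mathcal S_\varrho=\{x:\mathrm{dist}(x,X_\star)\le\varrho\}.$$

We write $\phi_\gamma$ for the residual at another step size $\gamma$, and $\mathrm 1_C$ for the indicator function of a set $C$.

**Definition 1 (Error bounds).** The *error bound* holds on $\mathcal S_\varrho$ with constant $\kappa$ if, for all $x\in\mathcal S_\varrho$,

$$\mathrm{dist}(x,X_\star)\le\kappa\|\phi(x)\|.\tag{3}$$

A *one-sided bound* holds there with constant $\nu$ if, for $q=y$ or for $q=p$, there is a vector $q_\star$ such that, for all $x\in\mathcal S_\varrho$,

$$\|q(x)-q_\star\|\le\nu\|\phi(x)\|.\tag{4}$$

If $X_\star$ is a single point, (3) implies (4) with $\nu=\kappa$, because $y$ and $p$ are nonexpansive. If in addition $f$ and $g$ are piecewise linear-quadratic, as in basis pursuit and the LASSO, then $\phi$ is piecewise affine. In that case (3) holds for every finite $\varrho$, by [20] and compactness.

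**Definition 2 (Controller).** A *controller* chooses each point $x_k$ as a deterministic function of $x_0,\phi(x_0),\dots,\phi(x_{k-1})$. It may know $\alpha$, $d$ and the constants of the problem class. It is *linear* if $x_k-x_0$ is a linear combination of the past residuals with coefficients fixed in advance.

## III. Analysis of Residual Feedback via Lyapunov Functions

### A. The Residual as an Approximate Gradient

Momentum methods, like the Popov criterion, rely on a potential for the nonlinearity. We use an approximate one. Primes denote quantities evaluated at $x'$.

**Definition 3 (Defect).** The residual has *defect* $c$ on $\mathcal S_\varrho$ if for each $x_\star\in X_\star$ there is a function $S:\mathcal S_\varrho\to[0,\infty)$ with $S(x_\star)=0$ such that, for all $x,x'\in\mathcal S_\varrho$,

$$S(x')\ge S(x)+\langle u,x'-x\rangle-c\left(\|u\|^2+\|u'\|^2\right).\tag{5}$$

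**Lemma 1.** *The residual has*

1. *defect $\nu+\frac12$ on $\mathcal S_\varrho$, if (4) holds there;*
2. *defect $(3\beta+1)/2$ on $\mathbb R^d$, if $f$ is $L_f$-smooth and $\beta=\alpha L_f$, or if $f$ is $m_f$-strongly convex and $\beta=1/(\alpha m_f)$.*

*Proof.* Fix $x_\star\in X_\star$. Stars denote values at $x_\star$, and tildes denote deviations from those values. Define

$$S_p(x)=\alpha\left[f(y)+g(z)-f(y_\star)-g(y_\star)\right]-\langle p_\star,u\rangle,\qquad S_y(x)=\langle u,\tilde x\rangle-S_p(x).$$

Both vanish at $x_\star$. Adding the two subgradient inequalities given by (2), we obtain

$$S_p(x')-S_p(x)\ge\langle u,z'-z\rangle+\langle\tilde p,u'-u\rangle+Q.$$

Here $Q=0$ in general. We may take $Q=\|p'-p\|^2/(2\alpha L_f)$ in the smooth case and $Q=\alpha m_f\|y'-y\|^2/2$ in the strongly convex case.

Substitute $z=x-p-u$ and discard the resulting term $\|u\|^2$. This gives, for $q=p$,

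$$S_q(x')-S_q(x)\ge\langle u,x'-x\rangle-\langle u,u'\rangle+\langle\tilde q,u'\rangle-\langle\tilde q',u\rangle+Q.\tag{6}$$

Now exchange $x$ and $x'$ in (6), add $\langle u',\tilde x'\rangle-\langle u,\tilde x\rangle$ to both sides, and use $\tilde p=\tilde x-\tilde y$. The result is (6) for $q=y$. In both cases, setting $x=x_\star$ shows that $S_q\ge0$.

Under (4), the last three inner products in (6) sum to at least $-(2\nu+1)\|u\|\|u'\|$. This proves the first claim.

For the second, choose $q$ so that $Q=\|q'-q\|^2/(2\beta)$, and let $S=S_q-\langle\tilde q,u\rangle+\frac\beta2\|u\|^2$. By (6),

$$
\begin{aligned}
S(x')-S(x)-\langle u,x'-x\rangle&\ge-\langle u,u'\rangle-\langle q'-q,u+u'\rangle+Q+\tfrac\beta2\left(\|u'\|^2-\|u\|^2\right)\\
&\ge-\beta\|u\|^2-(1+\beta)\langle u,u'\rangle,
\end{aligned}
$$

where the last step minimizes over $q'-q$. This implies (5), and setting $x=x_\star$ shows that $S\ge0$. ∎

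The potential differs between the primal and dual cases, but the controller never evaluates it. The controller therefore does not need to know which case holds.

### B. The Controller

The controller has two integer parameters $\Lambda,K\ge1$. Its inner loop makes enough progress to pay for the defect. Given $\bar x$, set $x^0=\bar x$ and

$$x^{j+1}=\bar x+\frac{j+1}{j+2}\cdot\frac{\Lambda}{\Lambda+1}\left(x^j+2\phi(x^j)-\bar x\right),\qquad \mathcal H(\bar x):=x^{2\Lambda+2}.\tag{7}$$

Computing $\mathcal H(\bar x)$ and its residual takes $2\Lambda+3$ evaluations of $\phi$.

*Stage 1.* Set $\xi_0=x_0$ and, for $k=1,\dots,K$,

$$x_k=\mathcal H\!\left(\frac{(k-1)x_{k-1}+2\xi_{k-1}}{k+1}\right),\qquad \xi_k=\xi_{k-1}-\frac{\Lambda k}2u(x_k).\tag{8}$$

*Stage 2.* Set $\hat x_0=x_K$, $w_0=0$ and, for $k=1,\dots,K$,

$$\hat x_k=\mathcal H(\hat x_{k-1}-\eta_kw_{k-1}),\qquad w_k=w_{k-1}+\delta_ku(\hat x_k).\tag{9}$$

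With $h_k=K+32-k$, the coefficients are

$$b_k=\frac1{h_k(h_k+1)},\quad \delta_k=b_{k+1}-b_k,\quad \tau_k=\frac{\Lambda}{b_{k+1}^2}\left(\frac1{16}-\frac2{h_k}\right),\quad \eta_k=\frac{2\tau_k\delta_k}{b_k}.$$

The output is $\hat x_K$. In (8) and (9), the index $k$ counts calls to $\mathcal H$. The controller is linear and makes $2K(2\Lambda+3)\le10\Lambda K$ evaluations.

### C. Convergence Certificates

The first lemma applies the standard potential for Halpern's iteration [2], [3] to a regularized map.

**Lemma 2.** *Let $x=\mathcal H(\bar x)$, $u=u(x)$ and $v=\bar x-x$. For every $x_\star\in X_\star$,*

$$\langle u,v\rangle\ge\Lambda\|u\|^2,\qquad\|v\|\le2\Lambda\|u\|,\qquad\|x-x_\star\|\le\|\bar x-x_\star\|.$$

*Proof.* The map $T=(\bar x+\Lambda R)/(\Lambda+1)$ is nonexpansive, and it sends the ball about $x_\star$ of radius $\|\bar x-x_\star\|$ into itself. Since $x^{j+1}=(\bar x+(j+1)T(x^j))/(j+2)$, the third claim follows.

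Let $e_j=(x^j-T(x^j))/2$ and $v_j=\bar x-x^j$. Nonexpansiveness of $T$ gives

$$\langle e_{j+1}-e_j,v_j-v_{j+1}\rangle\ge\|e_{j+1}-e_j\|^2,$$

and the recursion gives

$$v_j-v_{j+1}=\frac{v_{j+1}}{j+1}-2e_j=\frac{v_j-2(j+1)e_j}{j+2}.$$

Pair the first expression with $e_{j+1}$ and the second with $e_j$. We find that $D_j=\langle e_j,v_j\rangle-j\|e_j\|^2$ satisfies $D_{j+1}/(j+1)\ge D_j/(j+2)$. As $D_0=0$, every $D_j$ is nonnegative.

At $j=2\Lambda+2$ we have $je_j=2\Lambda u-v$, so $D_j\ge0$ reads $\langle2\Lambda u-v,v-\Lambda u\rangle\ge0$. Equivalently, $\|v-\frac32\Lambda u\|\le\frac12\Lambda\|u\|$, which implies the first two claims. ∎

For the next two lemmas, assume defect $c$ on $\mathcal S_{3r}$ and $\Lambda\ge9c$. Let $x_\star$ be the point of $X_\star$ nearest to $x_0$, let $S$ be its potential, and put $W=S+c\|u\|^2$.

**Lemma 3.** *Stage 1 ends with $\|x_K-x_\star\|\le r$ and $W(x_K)\le2r^2/(\Lambda K^2)$.*

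*Proof.* Let $a_k=\Lambda k/2$ and $A_k=\Lambda k(k+1)/4$. The argument of $\mathcal H$ in (8) is then $\bar x_k=(A_{k-1}x_{k-1}+a_k\xi_{k-1})/A_k$. Define

$$V_k=A_kW(x_k)+\tfrac12\|\xi_k-x_\star\|^2.$$

We show by induction that $V_k\le r^2/2$ and $\|x_k-x_\star\|\le r$. Both hold at $k=0$. If they hold at $k-1$, then $\xi_{k-1}$ and $\bar x_k$ are within distance $r$ of $x_\star$. By Lemma 2, so is $x_k$.

Apply (5) to $(x,x')=(x_k,x_{k-1})$ with weight $A_{k-1}$ and to $(x_k,x_\star)$ with weight $a_k$. With $u_k=u(x_k)$, the sum gives

$$A_kW(x_k)-A_{k-1}W(x_{k-1})\le-A_k\langle u_k,\bar x_k-x_k\rangle+a_k\langle u_k,\xi_{k-1}-x_\star\rangle+2cA_k\|u_k\|^2.$$

By Lemma 2 and the update of $\xi_k$,

$$V_k-V_{k-1}\le\left(\tfrac12a_k^2-(\Lambda-2c)A_k\right)\|u_k\|^2\le0,$$

because $a_k^2\le\Lambda A_k$ and $\Lambda\ge4c$. Hence $W(x_K)\le r^2/(2A_K)$. ∎

The second stage converts a small potential into a small residual.

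**Lemma 4.** *Stage 2 ends with $\|\hat x_K-x_\star\|\le3r$ and $\|u(\hat x_K)\|^2\le4224\,W(\hat x_0)/(\Lambda K^2)$.*

*Proof.* The numbers $b_k$ increase, $\tau_k\ge0$ for $k\le K$, and $\tau_K=0$. For $1\le k\le K$,

$$\tau_k+\eta_k+\frac{2\Lambda}{b_k}\le\tau_{k-1},\qquad\tau_k\delta_k^2\le\frac{\Lambda b_k}4,\qquad2cb_{k+1}\le\frac{\Lambda b_k}4.\tag{10}$$

The first inequality follows from $\tau_k+\eta_k\le\tau_kb_{k+1}^2/b_k^2$ and $2/h_k-2/h_{k-1}=2b_k$. The second follows from $\delta_k/b_{k+1}=2/(h_k+1)$, and the third from $b_{k+1}/b_k\le33/31$.

Write $u_k=u(\hat x_k)$ and $\Delta_k=\hat x_{k-1}-\hat x_k$. Suppose that $\hat x_0,\dots,\hat x_l\in\mathcal S_{3r}$ for some $1\le l\le K$. Apply (5) to $(\hat x_k,\hat x_{k-1})$ with weight $b_k$ for $1\le k\le l$, and to $(\hat x_k,\hat x_l)$ with weight $\delta_k$ for $1\le k<l$. The potentials sum to $b_1(S(\hat x_0)-S(\hat x_l))$. Using $S\ge0$ and $\hat x_l-\hat x_k=-\sum_{k<j\le l}\Delta_j$, we obtain

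$$b_1W(\hat x_0)\ge\sum_{k=1}^l\left[\langle b_ku_k-w_{k-1},\Delta_k\rangle-2cb_{k+1}\|u_k\|^2\right].\tag{11}$$

Here $\Delta_k=\eta_kw_{k-1}+v_k$, where $v_k$ is the displacement in Lemma 2. That lemma and Young's inequality give

$$\langle b_ku_k-w_{k-1},v_k\rangle\ge\frac{\Lambda b_k}2\|u_k\|^2-\frac{2\Lambda}{b_k}\|w_{k-1}\|^2.$$

The definitions of $\eta_k$ and $w_k$ give

$$\eta_kb_k\langle u_k,w_{k-1}\rangle=\tau_k\left(\|w_k\|^2-\|w_{k-1}\|^2-\delta_k^2\|u_k\|^2\right).$$

Insert both relations into (11). By (10), the terms in $w_k$ telescope, leaving

$$b_1W(\hat x_0)\ge\tau_l\|w_l\|^2+\sum_{k=1}^l\left(\frac{\Lambda b_k}4-\tau_k\delta_k^2\right)\|u_k\|^2.\tag{12}$$

Every term on the right is nonnegative.

It remains to check that the iterates stay in $\mathcal S_{3r}$. By (10), $\eta_k^2\le\Lambda\tau_k/b_k\le\Lambda\tau_{k-1}/b_1$. So for $l<K$, (12) and Lemma 3 give

$$\eta_{l+1}\|w_l\|\le\sqrt{\Lambda W(\hat x_0)}\le\sqrt2\,r/K.$$

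This also holds for $l=0$, since $w_0=0$. Lemma 2 and induction now give $\|\hat x_l-x_\star\|\le(1+\sqrt2\,l/K)r\le3r$ for all $l\le K$.

Finally, take $l=K$ in (12) and use $\tau_K=0$, $b_K=1/1056$ and $b_1\le1/K^2$. ∎

**Theorem 1.** *If the residual has defect $c$ on $\mathcal S_{3r}$ and $\Lambda\ge9c$, then the output of (7)–(9) lies in $\mathcal S_{3r}$ and satisfies*

$$\|\phi(\hat x_K)\|\le\frac{92\,r}{\Lambda K^2}.\tag{13}$$

*Proof.* Combine Lemmas 3 and 4, and note that $8448\le92^2$. ∎

## IV. Optimizing the Controller Parameters

We assume $c\ge1$, increasing it if necessary. Given a budget of $n$ evaluations, take $\Lambda=\lceil9c\rceil$ and $K=\lfloor n/(10\Lambda)\rfloor$. Then (13) gives a residual of

$$O(c\,r/n^2).\tag{14}$$

If $n<10\Lambda$, the bound $r/(n+1)$ for Halpern's iteration [2] already gives (14). Under (3), restarting turns this into a linear rate.

**Theorem 2.** *Suppose the residual has defect $c$ and satisfies (3) on $\mathcal S_{3r}$. Let $B=\sqrt{c\kappa}+c$ and $0<\epsilon\le1/2$.*

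1. *A linear controller reaches $\mathrm{dist}(x,X_\star)\le\epsilon r$ in $O(B\log(1/\epsilon))$ evaluations.*
2. *If both hypotheses hold on all of $\mathbb R^d$, a controller that knows neither $c$ nor $\kappa$ reaches $\|\phi(x)\|\le\epsilon\|\phi(x_0)\|$ in $O(B\log(B/\epsilon))$ evaluations.*

*Proof.* Call $(\Lambda,K)$ *good* if $\Lambda\ge9c$ and $\Lambda K^2\ge184\kappa$. By (3) and (13), a run with a good pair halves both the distance to $X_\star$ and the residual. There is a good pair of powers of two with $\Lambda K=O(B)$. Repeating its run proves the first claim.

For the second, list all pairs of powers of two in nondecreasing order of $\Lambda K$. Run the current pair from the current point. If the residual is halved, accept the output and keep the pair. Otherwise discard the output and move to the next pair.

The search never passes a good pair, so every run costs $O(B)$. Each pair fails at most once, and exactly $j+1$ pairs have product $2^j$. The failed runs therefore cost $O(B\log(2B))$ in total. ∎

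We now apply these bounds to the three function classes of [1].

### Case 1: Non-smooth $f$ and $g$

Here the defect is controlled by the error bound at any other step size.

**Lemma 5.** *Suppose $\phi_\gamma$ has a unique zero and satisfies (3) with constant $\kappa_0$ within distance $\varrho$ of it. Let $t=\max\{\alpha/\gamma,\gamma/\alpha\}$. Then $\phi$ has a unique zero, and on $\mathcal S_{\varrho/t}$ it satisfies (3) with $\kappa=t\kappa_0$ and (4) with $\nu=\kappa_0$.*

*Proof.* Let $\theta=\gamma/\alpha$, and map $x=y+p$ to $x^\gamma=y+\theta p$. This map is a bijection of $\mathbb R^d$, and $\mathrm{prox}_{\gamma f}(x^\gamma)=y$. Put $u^\gamma=-\phi_\gamma(x^\gamma)$. By (2) and monotonicity of $\partial g$,

$$\langle\theta u-u^\gamma,u^\gamma-u\rangle\ge0.$$

Hence zeros correspond to zeros, and $\|u^\gamma\|\le\max\{1,\theta\}\|u\|$.

Monotonicity of $\partial f$ gives $\langle\tilde y,\tilde p\rangle\ge0$, so $\|a\tilde y+b\tilde p\|$ is nondecreasing in $a,b\ge0$. In particular $\|\tilde y+\theta\tilde p\|\le t\|\tilde x\|\le\varrho$ on $\mathcal S_{\varrho/t}$, and therefore

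$$\|\tilde y+\theta\tilde p\|\le\kappa_0\max\{1,\theta\}\|u\|.$$

If $\theta=t$, the left side is at least $\max\{\|\tilde x\|,t\|\tilde p\|\}$. If $\theta=1/t$, it is at least $\max\{\|\tilde x\|/t,\|\tilde y\|\}$. Both claims follow. ∎

For $\varrho\ge3tr$, Lemmas 1 and 5 and Theorem 2 give complexity

$$O\!\left(\kappa_0\sqrt t\,\log(1/\epsilon)\right).\tag{15}$$

**Remark 1.** When the error bounds are global, the second controller of Theorem 2 achieves (15) for the residual and for every $\gamma$ simultaneously, with $\log(\kappa_0t/\epsilon)$ in place of $\log(1/\epsilon)$.

### Case 2: Smooth $f$

By Lemma 1 and (14), no error bound is needed. For every $\alpha>0$, the residual after $n$ evaluations is $O((1+\alpha L_f)r/n^2)$.

### Case 3: Smooth and strongly convex $f$

By [21, Theorem 1], $R$ is Lipschitz with constant

$$\max\left\{\frac{\alpha L_f-1}{\alpha L_f+1},\ \frac{1-\alpha m_f}{1+\alpha m_f}\right\}.$$

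Thus (3) holds globally with $\kappa=1+\max\{\alpha L_f,1/(\alpha m_f)\}$, while Lemma 1 applies with $\beta=\min\{\alpha L_f,1/(\alpha m_f)\}$. For every $\alpha\in[1/L_f,1/m_f]$, Theorem 2 gives $O(\sqrt{L_f/m_f}\log(1/\epsilon))$. Within this range, mistuning costs only a constant factor. The next section shows that this insensitivity does not extend to Case 1.

## V. Worst-Case Examples

Our examples combine two kinds of blocks. Flat quadratics call for momentum, while pairs of lines produce rotations that momentum amplifies. A controller that sees only $\phi$ must apply the same polynomial to both.

Fix $2\le\nu\le\kappa$. Put $\sigma_0=1/(\kappa-1)$, $\omega=1/(\nu-1)$, and

$$\Sigma=[\sigma_0,\infty)\cup\{is:s\in\mathbb R,\ |s|\ge\omega\},\qquad\mathcal K=\left\{\frac{1-\sigma}{1+\sigma}:\sigma\in\Sigma\right\}\cup\{-1\}.$$

The compact set $\mathcal K$ consists of a real segment and an arc of the unit circle. Let $\mathcal P_n$ be the set of real polynomials $P$ of degree at most $n$ with $P(1)=1$. The following estimate is of Bernstein–Walsh type; compare [19].

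**Lemma 6.** *Every $P\in\mathcal P_n$ satisfies $\max_{\mathcal K}|P|\ge\exp(-4n/\sqrt{\kappa\nu})$.*

*Proof.* On $\Omega=\mathbb C\setminus\Sigma$ define, with principal square roots,

$$\psi(\sigma)=\frac\sigma{\sqrt{\sigma^2+\omega^2}},\qquad\zeta(\sigma)=\sqrt{\frac{\psi_0-\psi(\sigma)}{1+\psi(\sigma)}},\qquad\psi_0=\frac{\sigma_0}{\sqrt{\sigma_0^2+\omega^2}}.$$

The function $\psi$ is holomorphic on $\Omega$, and $\psi^2\ne1$. Suppose $\psi(\sigma)$ is real. Since $\sigma^2=\omega^2\psi^2/(1-\psi^2)$, the case $\psi^2>1$ would put $\sigma$ in $\Sigma$. Hence $\sigma$ is real and $-1<\psi<\psi_0$. It follows that $\zeta$ is holomorphic on $\Omega$ with positive real part.

The function $G=(\zeta(-1)-\zeta)/(\zeta(-1)+\zeta)$ therefore satisfies $|G|\le1$ and $G(-1)=0$. So $P(\frac{1-\sigma}{1+\sigma})G(\sigma)^n$ is holomorphic on $\Omega$. At every boundary point, including infinity, the upper limit of its modulus is at most $\max_{\mathcal K}|P|$. The maximum principle at $\sigma=0$ gives

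$$\max_{\mathcal K}|P|\ge\left|\frac{1-s}{1+s}\right|^n,\qquad s=\frac{\zeta(0)}{\zeta(-1)}.$$

With $\psi_1=1/\sqrt{1+\omega^2}$,

$$s^2=\frac{\psi_0(1-\psi_1)}{\psi_0+\psi_1}\le\frac{\sigma_0}\omega\left(\sqrt{1+\omega^2}-1\right)\le\frac{\sigma_0\omega}2\le\frac2{\kappa\nu}\le\frac12.$$

Finally, $\log\frac{1+s}{1-s}\le2\sqrt2\,s$ on $[0,1/\sqrt2]$, by convexity and the values at the endpoints. ∎

**Theorem 3.** *Let $2\le\nu\le\kappa$, $t=(\kappa-1)/(\nu-1)$, $\gamma\in\{t\alpha,\alpha/t\}$ and $d\ge3n+3$. For every controller there are $f$ and $g$, each a convex quadratic plus the indicator of an affine subspace, with a unique fixed point $x_\star\ne x_0$ such that:*

1. *$\phi$ satisfies (3) and (4) on $\mathbb R^d$ with constants $\kappa$ and $\nu$;*
2. *$\phi_\gamma$ satisfies (3) on $\mathbb R^d$ with constant $\nu$;*
3. *after $n$ evaluations, $\|x_n-x_\star\|\ge\exp(-4n/\sqrt{\kappa\nu})\,\|x_0-x_\star\|$.*

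*Proof.* By translation, assume $x_0=0$.

*Step 1: Blocks.* For $\mu=\frac{1-\sigma}{1+\sigma}$ with real $\sigma\ge\sigma_0$, use a scalar block:

- If $\gamma=t\alpha$, take $f(y)=\sigma y^2/(2\alpha)$ and $g=0$. Then $p=u$.
- If $\gamma=\alpha/t$, take $f(y)=y^2/(2\alpha\sigma)$ and $g=\mathrm 1_{\{0\}}$. Then $y=u$.

In both cases $u(x)=\sigma x/(1+\sigma)$ and $R(x)=\mu x$. So (4) holds with constant $1$, and (3) holds with constant $1+1/\sigma\le\kappa$. At step size $\gamma$, the number $\sigma$ is replaced by $t\sigma\ge\omega$, so (3) holds with constant $\nu$.

For $\mu=e^{i\vartheta}\in\mathcal K$, let $f$ and $g$ be the indicators of two lines through the origin of $\mathbb R^2$ at angle $\vartheta/2$. At every step size, $R$ is the rotation by $\vartheta$, and

$$\max\{\|y\|,\|p\|\}\le\|x\|=\frac{2\|u\|}{|1-\mu|}\le\nu\|u\|.$$

Each block satisfies $\|P(R)x\|=|P(\mu)|\|x\|$ for every real polynomial $P$. Claims 1 and 2 are preserved by direct sums and translations of these blocks.

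*Step 2: Weights.* Let $P_\star$ minimize the convex function $\max_{\mathcal K}|P|^2$ over the $n$-dimensional affine space $\mathcal P_n$. By optimality, zero lies in the convex hull of the gradients of the active functions $P\mapsto|P(\mu)|^2$. Carathéodory's theorem then gives at most $n+1$ active points $\mu_i$ and probability weights $\pi_i$ such that $P_\star$ also minimizes $\sum_i\pi_i|P(\mu_i)|^2$. By Lemma 6,

$$\sum_i\pi_i|P(\mu_i)|^2\ge\exp(-8n/\sqrt{\kappa\nu})\qquad\text{for all }P\in\mathcal P_n.\tag{16}$$

Take the direct sum of the corresponding blocks, which has dimension $D\le2n+2$. Translate it to a unit vector $a$ whose $i$th block has norm $\sqrt{\pi_i}$. Call the resulting functions $f_0,g_0$. Their negative residual is $u_0(x)=A(x-a)$ with $A$ invertible.

Let $E_0=\{0\}$ and $E_j=\mathrm{span}\{Aa,\dots,A^ja\}$. Then $u_0(E_j)\subset E_{j+1}$. The points of $a-E_n$ are the vectors $P(I-2A)a$ with $P\in\mathcal P_n$, so (16) gives

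$$\mathrm{dist}(a,E_n)\ge\exp(-4n/\sqrt{\kappa\nu}).\tag{17}$$

If $E_{j+1}=E_j$ for some $j\le n$, invertibility of $A$ would give $a\in E_j$, contradicting (17). We may thus choose orthonormal coordinates in which $E_j$ is spanned by the first $j$ basis vectors, for all $j\le n+1$.

*Step 3: Arbitrary controllers.* We use a resisting rotation, as in [18]. For $U\in\mathbb R^{d\times D}$ with orthonormal columns, let

$$f(x)=f_0(U^\top x)+\mathrm 1_{\mathrm{range}\,U}(x),\qquad g(x)=g_0(U^\top x).$$

Then $x_\star=Ua$ and

$$u(x)=Uu_0(U^\top x)+x-UU^\top x.$$

On the orthogonal complement of $\mathrm{range}\,U$, we have $y=0$ and $p=u=x$ at every step size. Claims 1 and 2 therefore still hold.

Choose the columns of $U$ while running the controller. After it produces $x_j$ with $j<n$, choose column $j+1$ orthogonal to $x_0,\dots,x_j$ and to the earlier columns. After it produces $x_n$, complete $U$ with columns orthogonal to $x_0,\dots,x_n$. This is possible because $d\ge D+n+1$.

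By construction $U^\top x_j\in E_j$. The answer $u(x_j)$ then depends only on the first $j+1$ columns, so all answers are consistent with the final $U$. Claim 3 follows from (17), since $\|x_n-Ua\|\ge\|U^\top x_n-a\|$. ∎

Combining the upper and lower bounds gives the main result.

**Theorem 4.** *Consider the best controller in the worst case over all dimensions and all problems that satisfy the stated bounds globally. Let $0<\epsilon\le1/2$. The constants in $\Theta(\cdot)$ are absolute.*

1. *Under (4) with $\nu\ge2$, the optimal residual after $n\ge\nu$ evaluations is $\Theta(\nu r/n^2)$.*
2. *Under (3) and (4) with $2\le\nu\le\kappa$, reaching distance $\epsilon r$ from $X_\star$ takes $\Theta(\sqrt{\kappa\nu}\log(1/\epsilon))$ evaluations.*
3. *If $\phi_\gamma$ has a unique zero and satisfies (3) with constant $\kappa_0\ge2$, reaching distance $\epsilon r$ at step size $\alpha$ takes*

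$$\Theta\!\left(\kappa_0\sqrt{\max\{\alpha/\gamma,\gamma/\alpha\}}\;\log(1/\epsilon)\right)$$

*evaluations. In each case a linear controller attains the optimal order.*

*Proof.* The upper bounds follow from Lemma 1 together with (14), Theorem 2 and (15), respectively.

For the first lower bound, apply Theorem 3 with $\kappa=n^2/\nu$. Then $\|\phi(x_n)\|\ge\|x_n-x_\star\|/\kappa\ge e^{-4}\nu r/n^2$. The second is immediate from Theorem 3. For the third, let $t=\max\{\alpha/\gamma,\gamma/\alpha\}$ and apply Theorem 3 with $\nu=\kappa_0$ and $\kappa=1+t(\kappa_0-1)\ge t\kappa_0/2$. ∎

**Remark 2.** A sharper analysis of the standard methods cannot give these rates. Suppose a linear controller satisfies $\|x_n-x_\star\|\le\|x_0-x_\star\|$ on every convex problem. This includes DRS with $\lambda_k\in[0,2]$, averaging, Halpern's iteration, and their restarts on a fixed schedule.

On the blocks of Step 1, such a controller acts through a polynomial $P\in\mathcal P_n$. Pairs of lines at all angles force $|P|\le1$ on the unit circle, so Bernstein's inequality gives $|P'|\le n$ on the unit disc. On the scalar block with $\sigma=\sigma_0$ we have $\mu=1-2/\kappa$, and hence $P(\mu)\ge1-2n/\kappa$. Halving the error therefore takes at least $\kappa/4$ evaluations. In the setting of Theorem 4(3), these methods pay the full factor $t$.

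## VI. Conclusion

We determined, up to absolute constants, how fast a controller can drive the Douglas–Rachford residual to zero under error bounds. The complexity is the geometric mean of the constants for the full state and for its better-conditioned half. A step size that is wrong by a factor $t$ therefore costs a factor $\sqrt t$.

Our constants are large, and we have not optimized them or tested the controller numerically. The lower bounds concern deterministic controllers in high dimension, and do not cover methods that read $y$ and $z$ separately. The one-sided bound forces the corresponding half of the solution to be unique. Whether the square-root law persists without uniqueness, as in degenerate linear programs, remains open.
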